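\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Pr}{\mathrm{Pr}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}

\title{When do alternating projections onto a convex set and a quadric
return the nearest point?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider alternating projections between a closed convex set with
nonempty interior and a quadric, started inside the convex set, and ask when
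the limit is the nearest point of the intersection. In dimension $n\geq3$, we
determine all the sets for which this holds with every sphere, or
equivalently with every hyperplane: they are the intersections of at most
$2n$ balls and half-spaces that meet at non-obtuse angles. We then prove
that, for a box or any other non-obtuse polyhedron and an arbitrary, possibly
indefinite, quadric, the limit is optimal within a factor $1+\eta^2$ as soon
as a normalized sum $\eta$ of the computed Lagrange multipliers is at most
$1/3$. Near a transversal intersection, $\eta$ is at most proportional to
the distance to the feasible set. The exponent is sharp, and the result fails
for every other polyhedron, where the factor can approach $2$.
\end{abstract}

\section{Introduction}

This paper is concerned with the quality of the point that alternating
projections return when they are used to project onto the intersection of a
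convex set and a quadric. Such a use is proposed by Van Hoorebeeck, Absil and
Papavasiliou~\cite{VAP}, for whom the convex set is a box of production limits
and the quadric is a power balance with losses. They alternate between the
exact projections onto the two sets, a method that they call APE, and they
point out that its convergence theory only concerns feasibility. Nevertheless,
in their experiments, which start inside the box, APE matches the objective
of IPOPT on ellipsoids and improves on it on hyperboloids. We show that the
right angles of the box provide an optimality guarantee, and we identify the
sets that can take the place of the box.

Alternating projections find the nearest point for two affine subspaces, by
von Neumann's theorem, but for general convex sets one resorts to Dykstra's
correction~\cite{BC}. A few other favourable pairs are known, such as a cone
and a ball or sphere centred at its apex~\cite{BBW}. Bauschke, Burachik,
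Herman and Kaya~\cite{BBHK} treat a line and a square in the plane, and ask
for further cases and for a higher-dimensional version. For two smooth
manifolds, the limit is asymptotically optimal~\cite{AC}, and it has recently
been shown to define a second-order retraction~\cite{CHH,ZC}. These last
results are local and do not cover a box, whose active face changes along the
iterations. We are not aware of an earlier attempt to classify the sets for
which the limit is optimal.

The paper has two parts. In the first (Section~\ref{sec:exact}), the quadric
is a sphere or a hyperplane. Theorem~\ref{thm:main} states that, for
$n\geq3$, every feasible limit is a global solution if and only if the convex
set is a non-obtuse intersection of balls and half-spaces. No smoothness or
polyhedral structure is assumed: the roundness of the faces, their angles and
their finite number are all forced by the behaviour of the algorithm.

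In the second part (Section~\ref{sec:general}), the quadric is arbitrary.
For non-obtuse polyhedra, Theorem~\ref{thm:ratio} bounds the gap to the
\emph{global} optimum of the nonconvex problem. Its constants are absolute,
it requires no strict complementarity, and it is expressed in terms of the
multipliers that the projection algorithm of~\cite{VAP} computes anyway. We
then show that the order of this bound and the assumption on the angles are
both sharp.

Non-obtuse polyhedra have appeared in related questions, and we borrow
several ideas from this literature. Cottle~\cite{Cottle} proved that, among
P-matrices, the Minkowski matrices are those for which parametric linear
complementarity problems have monotone solutions; see~\cite{Kaneko} for
extensions and~\cite{CP} for the underlying least-element principle.
Projection curves of such polyhedra are studied in~\cite{GMP,Ahunbay}. For a
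polyhedron and a hyperplane, the sufficiency part of Theorem~\ref{thm:main}
is essentially a consequence of Cottle's monotonicity. Our contributions are
the converse among all convex sets, the treatment of spheres and curved
faces, and the bounds for general quadrics.

\section{Spheres and hyperplanes}\label{sec:exact}

\subsection{Problem formulation}

Let $\C\subseteq\R^n$, $n\geq2$, be closed and convex, with nonempty interior.
Let
\[
 \Psi(x)=x^\top Bx+b^\top x+c,\qquad g=\tfrac12\nabla\Psi,\qquad
 \Q=\Psi^{-1}(0),
\]
where $B$ is symmetric and $g$ does not vanish on $\Q$. This includes the
non-cylindrical central quadrics of~\cite{VAP}, for which $B$ is nonsingular.
For spheres and hyperplanes we take $B=\lambda I$. We assume that
$\Omega:=\C\cap\Q$ is nonempty. Given $x^0\in\C$, the problem is
\begin{equation}\label{eq:P}
 \min_{x\in\Omega}\ \norm{x-x^0},
\end{equation}
and a \emph{run} of APE is any sequence
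\begin{equation}\label{eq:APE}
 z^k\in\Pr_\Q(x^k),\qquad x^{k+1}=\Pr_\C(z^k),\qquad k=0,1,\dots
\end{equation}
Here $\Pr$ denotes the Euclidean projection. The case $x^0\in\Q$ is trivial,
so we choose the sign of $\Psi$ such that $\Psi(x^0)>0$.

\begin{definition}
The set $\C$ is \emph{exact} for $\Q$ if, for all $x^0\in\C$, every run that
converges to a point of $\Omega$ converges to a global solution
of~\eqref{eq:P}.
\end{definition}

The restriction to feasible limits is needed because a run can be trapped
away from $\Omega$, see~\cite{VAP}.

We write a closed ball or half-space as $D_j=\{h_j\leq0\}$, with boundary
$S_j$ and
\[
 h_j(x)=\tfrac{\kappa_j}{2}\norm{x}^2+\ip{\ell_j}{x}+\gamma_j,\qquad
 \kappa_j\geq0 .
\]
The quantity
\begin{equation}\label{eq:G}
 G_{ij}:=\ip{\nabla h_i(x)}{\nabla h_j(x)}-\kappa_ih_j(x)-\kappa_jh_i(x)
\end{equation}
has zero gradient, and so does not depend on $x$. Up to normalization, it is
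the classical inversive product of $S_i$ and $S_j$.

\begin{definition}
The set $\C$ is \emph{non-obtuse} if $\C=\bigcap_{j=1}^mD_j$, $m\geq0$, with
$G_{ij}\leq0$ for all $i\neq j$. It is a \emph{non-obtuse polyhedron} if all
the $D_j$ are half-spaces.
\end{definition}

When $S_i$ and $S_j$ meet, the condition says that the interior angle of
$D_i\cap D_j$ is at most $\pi/2$. Examples are boxes, regular simplices, the
cone $x_1\leq\dots\leq x_n$, balls, thin lenses, and the part of the unit
ball that lies in an orthant.

\subsection{KKT conditions}

We first describe one projection onto $\Q$. The conditions on $\mu_k$ are
those of the generalized trust-region problem~\cite{More}.

\begin{proposition}\label{prop:step}
Along every run, $\Psi(x^k)\geq0$, and there is $\mu_k\geq0$ such that
$z^k=x^k-\mu_kg(z^k)$ and $I+\mu_kB\succeq0$. For all $p\in\R^n$,
\begin{equation}\label{eq:identity}
 \norm{p-x^k}^2+\mu_k\Psi(p)
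 =\norm{z^k-x^k}^2+(p-z^k)^\top(I+\mu_kB)(p-z^k).
\end{equation}
\end{proposition}
\begin{proof}
If $\Psi(x^k)=0$, then $\mu_k=0$ and the run is constant from $k$ on. If
$\Psi(x^k)>0$, then $\Psi\geq0$ on the ball with centre $x^k$ and radius
$\norm{z^k-x^k}$. This ball contains $x^{k+1}$, since $\Pr_\C$ is
nonexpansive. The Lagrange multiplier $\mu_k$ exists because $g(z^k)\neq0$,
and it is nonnegative because $\Psi\geq0$ on $[z^k,x^k]$. The two sides
of~\eqref{eq:identity} have the same value, gradient and Hessian at $p=z^k$.
Finally, if $\ip{g(z^k)}{v}\neq0$ and $v^\top Bv\neq0$, the line $z^k+\R v$
meets $\Q$ at a second point $p$, and~\eqref{eq:identity} gives
$v^\top(I+\mu_kB)v\geq0$. Such $v$ are dense unless $B=0$.
\end{proof}

If $\Psi$ is convex, it follows that~\eqref{eq:APE} alternates between the
convex sets $\C$ and $\{\Psi\leq0\}$. The run then converges to a point of
$\Omega$, and it is \emph{Fej\'er monotone}: its distance to each point of
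$\C\cap\{\Psi\leq0\}$ is nonincreasing~\cite{BC}. The unique solution
of~\eqref{eq:P} is the projection of $x^0$ onto the latter set.

To describe the projection onto $\C$, we restate the angle condition as an
invariance property.

\begin{proposition}\label{prop:invariance}
Let $\C=\bigcap_{j\in J}D_j$, where the $S_j$ are distinct and $J$ may be
infinite. Then $G_{ij}\leq0$ for all $i\neq j$ if and only if
\begin{equation}\label{eq:inv}
 \Pr_{S_j}(x)\cap\C\neq\emptyset\qquad\text{for all }x\in\C,\ j\in J .
\end{equation}
In this case, $\ip{\nabla h_i}{\nabla h_j}\leq0$ on $\C$ for $i\neq j$, and
$|J|\leq2n$.
\end{proposition}
\begin{proof}
Assume the sign conditions. By closedness, it suffices to
prove~\eqref{eq:inv} when $x$ is not the centre of $S_j$. Its projection is
then $x'=x+s\nabla h_j(x)$ with $s\geq0$, and
$h_j(x)+s\norm{\nabla h_j(x)}^2\leq h_j(x')=0$. For $i\neq j$,
\[
 h_i(x')=(1+s\kappa_j)h_i(x)+sG_{ij}
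 +s\kappa_i\bigl(h_j(x)+\tfrac s2\norm{\nabla h_j(x)}^2\bigr)\leq0 .
\]
This proves~\eqref{eq:inv}. The inequality on the gradients follows
from~\eqref{eq:G}. It implies $|J|\leq2n$, because $\R^n$ does not contain
$2n+1$ nonzero vectors with pairwise nonpositive inner products.

Conversely, assume~\eqref{eq:inv} and fix $i\neq j$. If
$x\in(\C\cap S_i)\setminus S_j$, then $x+s\nabla h_j(x)\in\C$ for some $s>0$,
so $\ip{\nabla h_i(x)}{\nabla h_j(x)}\leq0$ by convexity of $h_i$. Such points
are dense in $\C\cap S_i$. Indeed, the projection onto $S_i$ of $\inte\C$,
with the centre removed, is open in $S_i$ and is a dense subset of
$\C\cap S_i$, whereas $S_i\cap S_j$ is nowhere dense in $S_i$. Thus
$G_{ij}\leq-\kappa_ih_j$ on $\C\cap S_i$, and we are done if $\kappa_i=0$ or
if $\C\cap S_i$ meets $S_j$.

Suppose that neither holds. Take $x$ nearest to $S_j$ in the compact set
$\C\cap S_i$, and $y\in\Pr_{S_j}(x)\cap\C$. By~\eqref{eq:inv} and the choice
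of $x$, we have $x\in\Pr_{S_i}(y)$. Hence $v=(y-x)/\norm{y-x}$ is the outer
normal of $D_j$ at $y$, and $-v$ is the outer normal of the ball $D_i$ at $x$.
Any other point $x'$ of the infinite set $\C\cap S_i$ then satisfies
\[
 \dist(x',S_j)\leq\ip{v}{y-x'}<\ip{v}{y-x}=\dist(x,S_j),
\]
which contradicts the choice of $x$.
\end{proof}

Let $\C$ be non-obtuse. The KKT conditions for $y=\Pr_\C(z)$ read
\begin{equation}\label{eq:nu}
 y\in\C,\qquad z-y=\sum_j\nu_j\nabla h_j(y),\qquad \nu_j\geq0,\qquad
 \nu_jh_j(y)=0 .
\end{equation}
The active gradients have pairwise nonpositive inner products and lie in an
open half-space, so they are linearly independent. The multiplier
$\nu=\nu(z)$ is therefore unique. We adapt the least-element
principle~\cite{CP} to curved faces. Inequalities between vectors are
componentwise.

\begin{proposition}\label{prop:nu}
Let $\C$ be non-obtuse. If $x\in\C$, $\sigma\geq0$ and
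$z-x=\sum_j\sigma_j\nabla h_j(x)$, then $\nu(z)\leq\sigma$. Moreover, each
$\nu_j$ is a convex function on $\R^n$.
\end{proposition}
\begin{proof}
For $\tau\geq0$, the equation $z-x=\sum_j\tau_j\nabla h_j(x)$ has the unique
solution
\[
 x(z,\tau)=\frac{z-\sum_j\tau_j\ell_j}{1+\sum_j\tau_j\kappa_j}.
\]
Let $\tau$ minimize $\sum_j\tau_j$ subject to $0\leq\tau\leq\sigma$ and
$y:=x(z,\tau)\in\C$. Suppose that $\tau_j>0$ and $h_j(y)<0$. A small decrease
of $\tau_j$ moves $y$ by a small positive multiple of $\nabla h_j(y)$.
By~\eqref{eq:inv} and convexity, the new point is in $\C$, which contradicts
minimality. So $\tau$ satisfies~\eqref{eq:nu}, and $\nu(z)=\tau\leq\sigma$.

Consequently, $\nu_j(z)=\min\{\tau_j:\tau\geq0,\ x(z,\tau)\in\C\}$. The
constraints define a convex set of pairs $(z,\tau)$, since $x(z,\tau)$ is
linear-fractional with a positive denominator. Hence $\nu_j$ is convex.
\end{proof}

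\subsection{Non-obtuse sets are exact}

We prove that each iterate, and not only the limit, solves a projection
problem. This problem is nonconvex in general when $x^0$ is inside the sphere.

\begin{proposition}\label{prop:sufficient}
Let $\C$ be non-obtuse and let $\Q$ be a sphere or a hyperplane. If $x^0$ is
not the centre of $\Q$, then $x^k$ is the unique nearest point to $x^0$ in
$\C\cap\{\Psi\leq\Psi(x^k)\}$, for every $k$. In particular, $\C$ is exact
for $\Q$.
\end{proposition}
\begin{proof}
Put $\rho_k=1+\lambda\mu_k\geq0$, so that $g(x^k)=\rho_kg(z^k)$. The iterates
stay on one side of $\Q$ and their distance to $\Q$ is nonincreasing. Hence
none of them is the centre, and $\rho_k>0$.

We first show that a constraint with a positive multiplier remains active:
\begin{equation}\label{eq:persist}
 \nu_j(z^k)>0\quad\Longrightarrow\quad h_j(x^l)=0\ \text{ for all }l>k .
\end{equation}
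Let $m^k=z^k-x^{k+1}\neq0$, so that $\mu_k>0$. From $-\mu_kg(z^k)=z^k-x^k$ we
get $-\mu_kg(x^{k+1})=\rho_km^k+x^{k+1}-x^k$. With
$t=\mu_{k+1}/(\mu_k\rho_{k+1})$, this yields
\[
 \frac{z^{k+1}+tx^k}{1+t}=x^{k+1}+\frac{t\rho_k}{1+t}\,m^k .
\]
By~\eqref{eq:nu}, the multiplier of the right-hand side is
$t\rho_k\nu(z^k)/(1+t)$. Since $\nu$ is convex and $\nu(x^k)=0$, we obtain
$\nu(z^{k+1})\geq t\rho_k\nu(z^k)$. Either $t>0$, or the run is constant from
$k+1$ on, so~\eqref{eq:persist} follows by induction.

Next, we construct functions
\[
 L_k(p)=\norm{p-x^0}^2+T_k\Psi(p)+\sum_jN^k_jh_j(p)
 =\alpha_k\norm{p-x^k}^2+\text{const},
\]
with $\alpha_k>0$ and $T_k,N^k_j\geq0$, starting from
$L_0(p)=\norm{p-x^0}^2$. By~\eqref{eq:identity}, adding $\alpha_k\mu_k\Psi$
to $L_k$ gives $\alpha_k\rho_k\norm{p-z^k}^2+\text{const}$.
By~\eqref{eq:nu}, further adding $2\alpha_k\rho_k\sum_j\nu_j(z^k)h_j$ gives a
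function $L_{k+1}$ of the required form. Now~\eqref{eq:persist} shows that
$N^k_jh_j(x^k)=0$. For $p\in\C$ with $\Psi(p)\leq\Psi(x^k)$, it follows that
\[
 \alpha_k\norm{p-x^k}^2=L_k(p)-L_k(x^k)\leq\norm{p-x^0}^2-\norm{x^k-x^0}^2 .
\]
This proves the first claim, and gives $\norm{x^k-x^0}\leq\dist(x^0,\Omega)$
for all $k$. If $x^0$ is the centre, every point of $\Omega$ is optimal.
\end{proof}

\subsection{Exact sets are non-obtuse}

In this subsection, \emph{$n\geq3$ and $\C$ is exact for every hyperplane
that meets $\inte\C$}. We derive a coplanarity property of the normals
(Proposition~\ref{prop:plane}), deduce that the faces are round
(Proposition~\ref{prop:round}), and finally establish~\eqref{eq:inv}
(Proposition~\ref{prop:necessary}).

A boundary point $p$ is \emph{regular} if $\C$ has a single supporting
hyperplane $H_p$ at $p$. We denote the outer unit normal by $u_p$. The
following facts are standard~\cite[\S18 and \S25]{Rock}. Locally, $\partial\C$
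is the graph of a convex function, and the regular points correspond to its
points of differentiability, which have full measure. The map $p\mapsto u_p$
is continuous on the regular points, and $p-\varepsilon u_p\in\inte\C$ for
small $\varepsilon>0$. The set $\C$ is the intersection of its supporting
half-spaces at regular points.

For $p$ regular, let $W_p=\Pr_{H_p}(\inte\C)$. This set is convex, open in
$H_p$, and contains $p$.

\begin{proposition}\label{prop:plane}
If $p$ is regular and $z\in W_p\setminus\{p\}$, then
$\Pr_\C(z)\in p+\spn(u_p,z-p)$.
\end{proposition}
\begin{proof}
Write $u=u_p$, $e=(z-p)/\norm{z-p}$ and $z=\Pr_{H_p}(x)$ with $x\in\inte\C$.
For small $\theta>0$, let $a=u\cos\theta-e\sin\theta$ and $H=p+a^\perp$. Since
$H$ does not support $\C$, it meets $\inte\C$. The normal cone of $\C\cap H$
at $p$ is therefore $\R_+u+\R a$~\cite[Corollary~23.8.1]{Rock}. As
$x-p\in\spn(u,e)$, the point $z_\theta=\Pr_H(x)$ satisfies
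\[
 z_\theta-p=s\,(e\cos\theta+u\sin\theta)
 =\frac{s}{\sin\theta}\,(u-a\cos\theta),
\]
with $s>0$ for small $\theta$. Hence
$\Pr_{\C\cap H}(x)=\Pr_{\C\cap H}(z_\theta)=p$.

The runs for $H$ that start from $x$ and from $y_\theta=\Pr_\C(z_\theta)$ have
the same limit. By exactness, $\Pr_{\C\cap H}(y_\theta)=p$ as well, so that
$y_\theta-p\in\spn(u,a)=\spn(u,e)$. It remains to let $\theta\to0$.
\end{proof}

\begin{proposition}\label{prop:round}
Every regular point $p_0$ has a neighbourhood in $\partial\C$ that is an open
subset of a sphere or of a hyperplane.
\end{proposition}
\begin{proof}
Let $p$ and $y$ be regular points close to $p_0$. The outer normal ray at $y$
meets $H_p$ at $z=y+su_y$, where $s=\ip{p-y}{u_p}/\ip{u_y}{u_p}\geq0$. If
$s=0$, then $H_p$ supports $\C$ at $y$, and $u_y=u_p$. Suppose that $s>0$, and
fix $\varepsilon$ with $p_0-\varepsilon u_{p_0}\in\inte\C$. For $p$ and $y$ in
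a small enough neighbourhood of $p_0$, we have $z-\varepsilon u_p\in\inte\C$,
so $z\in W_p\setminus\{p\}$. Proposition~\ref{prop:plane} then places both $z$
and $y=\Pr_\C(z)$ in a plane that contains $p+\R u_p$.

Thus the normal lines at the regular points near $p_0$ are pairwise coplanar.
They do not all lie in one plane, because $n\geq3$ and their feet project
densely onto a neighbourhood of $p_0$ in $H_{p_0}$. Such lines have a common
point $o$ in projective space. Indeed, two of them meet at a point $o$ and
span a plane $\Pi$. Every line of the family outside $\Pi$ meets both, so
passes through $o$, and every line in $\Pi$ can meet such a line only at $o$.

If $o$ is finite, consider the function $\norm{x-o}^2$, and otherwise
$\ip{u_{p_0}}{x}$. In a graph parametrization of $\partial\C$ near $p_0$, this
function is Lipschitz and its gradient vanishes almost everywhere. It is
therefore constant, and the claim follows from invariance of domain.
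\end{proof}

Hence each connected component $F$ of the set of regular points is an open
subset of a sphere or hyperplane $S$. We call $F$ a \emph{face}. When $S$ is a
sphere, convexity forces $u_p$ to point away from its centre.

\begin{proposition}\label{prop:necessary}
The set $\C$ is non-obtuse.
\end{proposition}
\begin{proof}
Let $F\subseteq S$ be a face. We show that $S$ satisfies~\eqref{eq:inv}, and
that $\C$ lies in a ball or half-space $D_F$ bounded by $S$.

\emph{Case 1: $S$ is a hyperplane, with outer normal $u$.} A point
$z\in\Pr_S(\inte\C)$ belongs to $W_p$ for all $p\in F$. So
$\Pr_\C(z)-z\in\spn(u,z-p)$ for all $p\in F\setminus\{z\}$. Since $F$ is open
in $S$ and $\dim S\geq2$, we get $\Pr_\C(z)=z-su$ with $s\geq0$. If $s>0$,
then $u$ is an outer normal at $z-su$, which is impossible as this point is
not in $S$. Hence $z\in\C$, and~\eqref{eq:inv} follows by closedness.

\emph{Case 2: $S$ is a sphere}, which we take to be the unit sphere. Let
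$p\in F$ and $z\in W_p\setminus\{p\}$. The points $p'\in S$ with
$\ip{z}{p'}=1$ form a sphere of dimension $n-2\geq1$ through $p$. Choose such
a $p'$ close to $p$ and outside $\spn(p,z)$. Then $p'\in F$. Also
$z\in W_{p'}$, because $z-tp\in\inte\C$ implies $z-tp'\in\inte\C$ for $p'$
close enough. Applying Proposition~\ref{prop:plane} twice gives
\[
 \Pr_\C(z)\in\spn(p,z)\cap\spn(p',z)=\R z .
\]
Write $\Pr_\C(z)=sz$. The inequality
$0\geq\ip{z-sz}{p-sz}=(1-s)(1-s\norm{z}^2)$ rules out $s>1$. If $s=1$, the
segment $[p,z]$ lies in $\partial\C$, although $\partial\C$ is spherical near
$p$. So $s<1$, and the gradient of $\dist(\cdot,\C)$ at $z$ is $z/\norm{z}$.
This holds at every point of $]p,z]$. By integration,
$\dist(z,\C)=\norm{z}-1$, that is, $\Pr_\C(z)=z/\norm{z}$.

The radial image of $W_p$ is thus a connected open subset of $S$ that contains
$p$ and lies in $\partial\C$. A supporting hyperplane at any of its points is
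tangent to $S$, so these points are regular. Hence this image lies in $F$.

Now let $x\in\inte\C$, $x\neq0$, and choose $p\in F$ making an angle
$\varphi\in\,]0,\pi[$ with $x$. The radial image of $[p,\Pr_{H_p}(x)]$ is an
arc in $F$, which leaves $p$ towards $x/\norm{x}$ and has length
$\arctan(\norm{x}\sin\varphi)$. We repeat this from the end of the arc. Either
some arc contains $x/\norm{x}$, or the angles decrease to a limit whose sine
is zero. In both cases, $x/\norm{x}\in\overline F\subseteq\C$. Since
$\ip{x}{p}\leq1$ for all $p\in F$, we also get $\norm{x}\leq1$. Both claims
follow by closedness.

Finally, the supporting half-space at $p\in F$ contains $D_F$. Therefore
$\C=\bigcap_FD_F$, and Proposition~\ref{prop:invariance} applies once
repetitions are removed.
\end{proof}

\subsection{The complete characterization}

It remains to pass from spheres to hyperplanes.

\begin{proposition}\label{prop:limit}
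Let $0\in\inte\C$, $x^0\in\C$ and $\ip{a}{x^0}>0$. For $\varepsilon\geq0$, let
$x^\infty_\varepsilon$ and $x^*_\varepsilon$ be the limit of the run and the
solution of~\eqref{eq:P} for
$\Psi_\varepsilon(x)=\varepsilon\norm{x}^2+\ip{a}{x}$. Then
$x^\infty_\varepsilon\to x^\infty_0$ and $x^*_\varepsilon\to x^*_0$ as
$\varepsilon\downarrow0$.
\end{proposition}
\begin{proof}
As $\varepsilon\downarrow0$, the convex sets $\{\Psi_\varepsilon\leq0\}$ and
$K_\varepsilon=\C\cap\{\Psi_\varepsilon\leq0\}$ increase, and their unions are
dense in $\{\Psi_0\leq0\}$ and $K_0$. The projections onto them converge
pointwise and are nonexpansive. Hence $x^*_\varepsilon\to x^*_0$, and
$x^N_\varepsilon\to x^N_0$ for every fixed $N$. Fej\'er monotonicity gives
$\norm{x^\infty_\varepsilon-x^N_\varepsilon}
\leq2\dist(x^N_\varepsilon,K_\varepsilon)$. So
$\limsup_{\varepsilon\downarrow0}\norm{x^\infty_\varepsilon-x^\infty_0}
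\leq4\dist(x^N_0,K_0)$, which tends to zero as $N\to\infty$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\geq3$ and let $\C\subseteq\R^n$ be closed and convex, with nonempty
interior. The following are equivalent:
\begin{itemize}
 \item[(i)] $\C$ is exact for every sphere;
 \item[(ii)] $\C$ is exact for every hyperplane that meets its interior;
 \item[(iii)] $\C$ is a non-obtuse intersection of at most $2n$ balls and
 half-spaces.
\end{itemize}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:limit} gives (i)$\Rightarrow$(ii).
Propositions~\ref{prop:necessary} and~\ref{prop:invariance} give
(ii)$\Rightarrow$(iii), and Proposition~\ref{prop:sufficient} gives
(iii)$\Rightarrow$(i).
\end{proof}

The assumption $n\geq3$ is necessary, since (ii) holds for every $\C$ in the
plane. Indeed, let $x^*$ solve~\eqref{eq:P} for a line $\Q$. The point
$x^{k+1}$ lies in the disc with diameter $[z^k,x^*]$, so
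$z^{k+1}\in[z^k,x^*]$. The only feasible point of $[z^0,x^*]$ is $x^*$.

\section{General quadrics}\label{sec:general}

We now let $B\neq0$ be any symmetric matrix, with spectral norm $\norm{B}$.
Let $x^*$ be any global solution of~\eqref{eq:P}, and let $x^\infty$ be the
limit of a run when it exists. We set
\[
 d=\norm{x^*-x^0},\qquad d_\infty=\norm{x^\infty-x^0},\qquad
 \eta=\norm{B}\sum_{k\geq0}\mu_k .
\]
The number $\eta$ does not depend on the scaling of $\Psi$. Up to this
scaling, $\mu_k$ is the multiplier of the KKT point selected by the exact
projection algorithm of~\cite{VAP}.

\subsection{Convergence}

The first result holds for every $\C$.

\begin{proposition}\label{prop:convergence}
\emph{(a)} If $\eta<\infty$ and $\norm{B}\mu_k<1$ for all $k$, the run
converges to a point of $\Omega$. If $\eta<1$, then
\begin{equation}\label{eq:fejer}
 \norm{z^k-p}\leq\frac{\norm{x^0-p}}{\sqrt{1-\eta}}\qquad
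 \text{for all }p\in\Omega,\ k\geq0,
\end{equation}
and in particular $d_\infty\leq\bigl(1+(1-\eta)^{-1/2}\bigr)d$.

\emph{(b)} If some $w\in\C$ satisfies $\Psi(w)<0$ and
$q:=\norm{B}\,\norm{x^0-w}^2/|\Psi(w)|<1$, then every run converges to a point
of $\Omega$, and $\eta\leq-\ln(1-q)$.
\end{proposition}
\begin{proof}
Put $s_k=\norm{B}\mu_k$. (a) For $p\in\Omega$,~\eqref{eq:identity} gives
\[
 \norm{x^{k+1}-p}^2\leq\norm{z^k-p}^2\leq\norm{x^k-p}^2/(1-s_k).
\]
The product $\prod_k(1-s_k)$ is positive and at least $1-\eta$. So $(z^k)$ is
bounded, and~\eqref{eq:fejer} holds if $\eta<1$. The lengths
$\norm{x^{k+1}-x^k}\leq\norm{z^k-x^k}=\mu_k\norm{g(z^k)}$ are then summable,
so $(x^k)$ and $(z^k)$ have a common limit.

(b) Let $q_k=\norm{B}\,\norm{x^k-w}^2/|\Psi(w)|$, and assume $q_k<1$. We
use~\eqref{eq:identity} with $p=w$. Its right-hand side is nonnegative, so
$s_k\leq q_k<1$. It is then at least $(1-s_k)\norm{x^{k+1}-w}^2$, so
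$q_k-s_k\geq(1-s_k)q_{k+1}$. This reads $1-q_k\leq(1-s_k)(1-q_{k+1})$. Hence
$q_{k+1}<1$, and by induction $1-q\leq\prod_k(1-s_k)\leq e^{-\eta}$.
\end{proof}

\subsection{Boxes and non-obtuse polyhedra}

In this subsection, $\C$ is a non-obtuse polyhedron, so that
$\nabla h_j=\ell_j$ and $\ip{\ell_i}{\ell_j}\leq0$ for $i\neq j$. For a
general quadric, an iterate may leave a face that it has reached,
and~\eqref{eq:persist} is no longer available. We bound the resulting loss by
the variance of the directions of the steps. The proof relies on a comparison
principle, in the spirit of isotone projection cones~\cite{IN}.

\begin{proposition}\label{prop:comparison}
Let $A\subseteq\{1,\dots,m\}$ and $K=\bigcap_{i\in A}D_i$. If
$h_i(z)\geq h_i(z')$ for all $i\in A$, then
$h_i(\Pr_\C(z))\geq h_i(\Pr_K(z'))$ for all $i\in A$.
\end{proposition}
\begin{proof}
Let $y=\Pr_\C(z)$ and $y'=\Pr_K(z')$, with multipliers $\nu$ and $\nu'$. Put
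$y''=z'-\sum_{j\in A}\nu_j\ell_j$. For $i\in A$,
\[
 h_i(y)-h_i(y'')=h_i(z)-h_i(z')-\sum_{j\notin A}\nu_j\ip{\ell_i}{\ell_j}\geq0 .
\]
Hence $y''\in K$, and Proposition~\ref{prop:nu} applied to $K$ gives
$\nu'_j\leq\nu_j$ for $j\in A$. If $\nu_i>0$, then $h_i(y)=0\geq h_i(y')$. If
$\nu_i=0$, then $\nu_i'=0$, and
\[
 h_i(y'')-h_i(y')
 =-\sum_{j\in A\setminus\{i\}}(\nu_j-\nu'_j)\ip{\ell_i}{\ell_j}\geq0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:variance}
Let $x^0\in\C$ and $x^{k+1}=\Pr_\C(x^k+\mu_ka_k)$, with arbitrary
$\mu_k\geq0$ and $a_k\in\R^n$. For all $N$ and all $p\in\C$,
\begin{equation}\label{eq:variance}
 \Bigl\langle x^0+\sum_{k<N}\mu_ka_k-x^N,\ p-x^N\Bigr\rangle
 \leq\frac14\sum_{k<l<N}\mu_k\mu_l\norm{a_k-a_l}^2 .
\end{equation}
\end{proposition}
\begin{proof}
The first vector in the inner product is the sum of the normal vectors
$m^k=x^k+\mu_ka_k-x^{k+1}$, and $\ip{m^k}{p-x^{k+1}}\leq0$. It therefore
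suffices to prove, for each $k<N$ with $m^k\neq0$, that
\begin{equation}\label{eq:onek}
 \ip{m^k}{x^{k+1}-x^N}\leq\frac{\mu_k}{4}\sum_{k<l<N}\mu_l\norm{a_k-a_l}^2 .
\end{equation}
Let $u=m^k/\mu_k$, let $A$ be the support of $\nu(x^k+\mu_ka_k)$, and let
$K=\bigcap_{i\in A}D_i$. For $i\in A$ we have $h_i(x^{k+1})=0\geq h_i(x^k)$,
which means that $\ip{\ell_i}{a_k-u}\geq0$. Define $y^{k+1}=x^{k+1}$ and
\[
 y^{l+1}=\Pr_K\bigl(y^l+\mu_l(u+a_l-a_k)\bigr),\qquad l>k .
\]
By Proposition~\ref{prop:comparison} and induction, $h_i(x^l)\geq h_i(y^l)$
for $i\in A$ and $l>k$. As $u$ is a positive combination of the $\ell_i$,
$i\in A$, we get $\ip{u}{x^N}\geq\ip{u}{y^N}$.

Since $y^l\in K$, the step $v=y^{l+1}-y^l$ satisfies
$\norm{v}^2\leq\mu_l\ip{u+a_l-a_k}{v}$. So $v=0$ if $\mu_l=0$, and otherwise
\[
 -\ip{u}{v}\leq\ip{a_l-a_k}{v}-\frac{\norm{v}^2}{\mu_l}
 \leq\frac{\mu_l}{4}\norm{a_l-a_k}^2 .
\]
Summing over $l$ proves~\eqref{eq:onek}.
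\end{proof}

\begin{theorem}\label{thm:ratio}
Let $\C$ be a non-obtuse polyhedron. If $\eta<1$, then, with
$\omega=\eta/(2\sqrt{1-\eta})$,
\[
 d_\infty-d\leq\omega^2(d_\infty+d),\qquad
 \norm{x^\infty-x^*}\leq2\omega\,(d_\infty+d).
\]
In particular, if $\eta\leq1/3$, then
\begin{equation}\label{eq:ratio}
 d_\infty\leq(1+\eta^2)\,d,\qquad \norm{x^\infty-x^*}\leq3\eta\,d .
\end{equation}
\end{theorem}
\begin{proof}
Let $\Delta=x^*-x^\infty$ and $v=(x^*+x^\infty)/2$. Because $\Psi$ is
quadratic, $2\ip{g(v)}{\Delta}=\Psi(x^*)-\Psi(x^\infty)=0$. Put
\[
 r_k=g(v)-g(z^k)=B(v-z^k),\qquad E=\sum_k\mu_kr_k,\qquad
 V=\Bigl(\sum_k\mu_k\Bigr)\sum_k\mu_k\norm{r_k}^2 .
\]
Then $\sum_{k<l}\mu_k\mu_l\norm{r_k-r_l}^2=V-\norm{E}^2$. We
apply~\eqref{eq:variance} with $a_k=-g(z^k)$ and $p=x^*$, and let
$N\to\infty$, to obtain
\[
 \ip{x^0-x^\infty+E}{\Delta}\leq\tfrac14\bigl(V-\norm{E}^2\bigr).
\]
Since $d_\infty^2-d^2=2\ip{x^0-x^\infty}{\Delta}-\norm{\Delta}^2$, this
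becomes
\[
 d_\infty^2-d^2+\norm{\Delta+E}^2\leq\tfrac12\bigl(V+\norm{E}^2\bigr)\leq V .
\]
As $d_\infty\geq d$, we deduce that $d_\infty^2-d^2\leq V$ and
$\norm{\Delta}\leq2\sqrt V$. Finally,~\eqref{eq:fejer} with $p=x^*$ and
$p=x^\infty$ gives $\norm{v-z^k}\leq(d+d_\infty)/(2\sqrt{1-\eta})$, so that
$V\leq\omega^2(d+d_\infty)^2$. This proves the first two inequalities. For
$\eta\leq1/3$, we have $\omega^2\leq3\eta^2/8\leq1/24$, which
yields~\eqref{eq:ratio}.
\end{proof}

By Proposition~\ref{prop:convergence}(b), one point $w$ with $q\leq1/4$
guarantees~\eqref{eq:ratio} before the run is started. Such a point always
exists near a transversal intersection.

\begin{proposition}\label{prop:local}
Let $\C$ be a non-obtuse polyhedron and let $\bar x\in\Omega$ be such that
neither $g(\bar x)$ nor $-g(\bar x)$ is normal to $\C$ at $\bar x$. As
$x^0\to\bar x$ in $\C$, every run converges, with $\eta=O(d)$,
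$d_\infty=d+O(d^3)$ and $x^\infty=x^*+O(d^2)$.
\end{proposition}
\begin{proof}
For either sign of $\Psi$, there is $\bar w\in\C$ with
$\ip{g(\bar x)}{\bar w-\bar x}=-\sigma<0$. For $x^0$ near $\bar x$ and small
$t>0$, the point $w=x^0+t(\bar w-x^0)$ satisfies
$\Psi(w)\leq\Psi(x^0)-\sigma t$. The choice $t=2\Psi(x^0)/\sigma$ gives
$q=O(\Psi(x^0))=O(d)$. We conclude with
Proposition~\ref{prop:convergence}(b) and~\eqref{eq:ratio}.
\end{proof}

\subsubsection{3D example attaining the bounds}\label{sec:example}

Let $\Psi(x)=x_1^2+x_2^2+2x_3^2-4$, $\C=[1,2]\times[0,2]^2$ and
$x^0=(1,1+\delta,1+2\delta)$, with $\delta>0$ small. The KKT conditions give
$x^*=(1,1,1)$ and $d=\sqrt5\,\delta$. The limit of the run is
\[
 x^\infty=\Bigl(1,\ \frac{1+\delta}{\prod_k(1+\mu_k)},\
 \frac{1+2\delta}{\prod_k(1+2\mu_k)}\Bigr).
\]
By Proposition~\ref{prop:local}, $\sum_k\mu_k=O(\delta)$ and
$x^\infty_2=1+O(\delta^2)$, whence $\sum_k\mu_k=\delta+O(\delta^2)$. From
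$\Psi(x^k)=12\mu_k+O(\delta^2)$, we find $\mu_0\sim5\delta/6$ and
$\mu_1\sim5\delta/36$. Therefore
\[
 \ln x_3^\infty-2\ln x_2^\infty=\sum_k\mu_k^2-\delta^2+O(\delta^3)
 \leq-2\mu_0\mu_1+O(\delta^3),
\]
and $\norm{x^\infty-x^*}$ is exactly of order $\delta^2$. Since $\Psi$ is
convex, $d_\infty^2\geq d^2+\norm{x^\infty-x^*}^2$. As $\eta\sim2\delta$,
neither power of $\eta$ in~\eqref{eq:ratio} can be increased.

\subsection{Failure of optimality}

The loss of exactness in this example occurs for every quadric
of~\cite{VAP} other than a sphere.

\begin{proposition}\label{prop:onlyspheres}
Let $n\geq3$ and let $B$ be nonsingular. If every axis-aligned box is exact
for $\Q$, then $\Q$ is a sphere.
\end{proposition}
\begin{proof}
Take $p\in\Q$ such that $u=g(p)/\norm{g(p)}$ has no zero component. Fix $i$,
and let $e=\pm e_i$ be the signed basis vector with $\ip{u}{e}<0$. Choose a
box having $p$ in the relative interior of its facet with outer normal $e$,
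and let $x^0=p+\delta(u-\ip{u}{e}e)$. For $p'\in\Omega$,
\[
 \norm{p'-x^0}^2-\norm{p-x^0}^2\geq\norm{p'-p}^2-2\delta\ip{u}{p'-p}
 =(p'-p)^\top\Bigl(I+\frac{\delta B}{\norm{g(p)}}\Bigr)(p'-p),
\]
so $p$ is the unique solution for small $\delta>0$. The run converges by
Proposition~\ref{prop:local}. By exactness, its limit is $p$, and $p$ is also
a nearest point of $\Omega$ to $x^1$. Thus $x^1-p\in\Pi:=\spn(u,e)$. Since
$z^0-x^1\in\R e$, we get $z^0-p\in\Pi$, and $g(z^0)=(x^0-z^0)/\mu_0\in\Pi$.
Hence $B(z^0-p)=g(z^0)-g(p)\in\Pi$.

The derivative of $\Pr_\Q$ at $p$ is the projector onto $u^\perp$. So
$(z^0-p)/\delta$ tends to a nonzero multiple of $v_i=e_i-u_iu$, and $v_i$ is
an eigenvector of the compression of $B$ to $u^\perp$. The $v_i$ span
$u^\perp$, and $\ip{v_i}{v_j}=-u_iu_j\neq0$ for $i\neq j$. The compression is
therefore scalar. By interlacing, the scalar is the second eigenvalue
$\lambda_2$ of $B$. As $B$ is nonsingular, the admissible $u$ fill an open
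subset of the unit sphere. The quadratic form of $B-\lambda_2I$ thus vanishes
on infinitely many hyperplanes, and $B=\lambda_2I$.
\end{proof}

Without the angle condition, even asymptotic optimality is lost. Moreover, the
limiting factor $2$ in Proposition~\ref{prop:convergence}(a) is the best
possible.

\begin{proposition}\label{prop:two}
\emph{(a)} If $n\geq3$ and $\C$ is not non-obtuse, there are $x^0\in\C$ and a
family of spheres along which $\eta\to0$, while $d_\infty/d$ tends to a limit
larger than $1$.

\emph{(b)} For suitable polyhedra in $\R^3$, this limit is arbitrarily close
to $2$.
\end{proposition}
\begin{proof}
(a) Theorem~\ref{thm:main} provides a hyperplane that meets $\inte\C$ and a
point $x^0$ with $d_\infty>d$. We approximate this hyperplane as in
Proposition~\ref{prop:limit}. Proposition~\ref{prop:convergence}(b), with a
fixed $w\in\C$ such that $\ip{a}{w}<0$, shows that $\eta\to0$.

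(b) By the same approximation, it suffices to treat the plane
$H=\R^2\times\{0\}$. Let $e(\varphi)=(\cos\varphi,\sin\varphi,0)$, fix a small
$\theta>0$, and let $x^0=(1,0,\theta)$. Given
$\theta=\varphi_1<\dots<\varphi_j<\pi$ and $\varepsilon_i>0$, define
\[
 \C_j=\{x:\ x_3\geq\varepsilon_i(x_1\sin\varphi_i-x_2\cos\varphi_i),\
 i=1,\dots,j\}.
\]
The plane $H$ meets $\inte\C_j$, and $\C_j\cap H$ is the sector of angles
$[\varphi_j,\pi+\theta]$. Write the limit of the run for $\C_j$ as
$r_je(\psi_j)$, with $\psi_j$ in this interval. This run has two properties.

First, $x^k_3>0$ for all $k$. This holds for $k\leq1$ since $z^0\notin\C_j$.
Let $k\geq1$ and $x^k_3>0$. Then
$\ip{z^{k-1}-x^k}{z^k-x^k}=(x^k_3)^2>0$, so $z^k\notin\C_j$. The point
$x^{k+1}\neq z^k$ lies in the ball with centre $x^k$ and radius $x^k_3$, so
$x^{k+1}_3>0$. Second, $\ip{x^k}{e(\varphi_j)}$ is nondecreasing in $k$, by
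Fej\'er monotonicity with respect to $te(\varphi_j)$ as $t\to\infty$.

We choose the parameters recursively. Take $\varepsilon_1=1$. The second
property gives $r_1\geq\cos\theta>1-\theta^2$. As long as $\psi_j<\pi-\theta$,
set $\varphi_{j+1}=\psi_j+\theta$. The run for $\C_j$ has an iterate $x^N$
with $\ip{x^N}{e(\varphi_{j+1})}\geq(1-\theta^2)r_j$. By the first property,
we can take $\varepsilon_{j+1}$ so small that $x^0,\dots,x^N\in\C_{j+1}$.
These are then also the first iterates for $\C_{j+1}$, and the second property
gives $r_{j+1}\geq(1-\theta^2)r_j$.

Since $\psi_j\geq j\theta$, the construction stops at some $j\leq\pi/\theta$,
with $|\psi_j-\pi|\leq\theta$ and $r_j\geq1-\pi\theta$. For this polyhedron,
$d_\infty\geq1+(1-\pi\theta)\cos\theta$. On the other hand,
$d\leq\sqrt{1+\theta^2}$ because the origin is feasible. It remains to let
$\theta\to0$.
\end{proof}

\subsection{Comparison}

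Table~\ref{tab:comparison} collects the guarantees. They bear on the extension
from boxes to polytopes that is discussed in~\cite{VAP} for dynamic economic
dispatch. A production limit $x_t\leq\overline x$ and a ramping limit
$x_t-x_{t-1}\leq r$ have outer normals with a positive inner product. If both
define facets, Proposition~\ref{prop:two}(a) applies. The local convergence to
a feasible point thus carries over to such polytopes, but the
bound~\eqref{eq:ratio} does not.

\begin{table}[ht]
\centering
\caption{Upper bounds on $d_\infty/d$ for $x^0\in\C$ and $n\geq3$.}
\label{tab:comparison}
\small
\begin{tabular}{llll}
\toprule
Convex set & Quadric & Bound & Sharpness\\
\midrule
Non-obtuse & Sphere or hyperplane & $1$ & Theorem~\ref{thm:main}\\
Non-obtuse polyhedron & Any, $\eta\leq1/3$ & $1+\eta^2$
 & Section~\ref{sec:example}\\
Arbitrary & Any, $\eta\leq1/3$ & $2+O(\eta)$ & Proposition~\ref{prop:two}\\
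\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

In dimension at least three, alternating projections started inside a convex
set are exact for all spheres and hyperplanes precisely when this set is a
non-obtuse intersection of balls and half-spaces. For the polyhedra in this
class, and in particular for boxes, the property is stable: with any quadric,
the relative gap to the global optimum is at most $\eta^2$ when
$\eta\leq1/3$. For every other polyhedron, the gap need not vanish with $\eta$.

We have proved Theorem~\ref{thm:ratio} only for flat faces and for the exact
projection onto the quadric. Its extension to curved faces is a natural next
step. So is the study of the centre-based and gradient-based quasi-projections
of~\cite{VAP}. They coincide with the exact projection for spheres, where
Proposition~\ref{prop:sufficient} covers them, but our bounds for general
quadrics do not apply to them.

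\end{document}
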